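# On Learning Deep Squared Circuits from Samples via Orthonormality

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared circuits, which include tree tensor network Born machines, are expressive distribution estimators, and an orthonormal parameterization makes them normalized by construction. However, learning them is as hard as learning noisy parities in the worst case. We show that an inverse-polynomial random perturbation of the weights removes this hardness at every depth. Given only i.i.d. samples from a perturbed orthonormal circuit of width $K\ge3$, over variables with at least $K^4$ values, we recover its unknown tree in polynomial time. We also recover an orthonormal circuit of the same width that is close in total variation. Local statistics cannot achieve this: two perturbed circuits can be far apart while all their marginals on $n^{\Omega(1)}$ variables agree up to $n^{-\Omega(\log n)}$. Our algorithm instead uses the layers it has learned to measure the layers above them, and recalibrates these measurements so that errors only add up.

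## 1 Introduction

A Born machine models a distribution over $n$ variables as $p(x)=Z^{-1}|c(x)|^2$, where $c$ is a tensor network (Cheng et al. 2019) or, more generally, a *circuit* of sum and product layers. Squaring allows complex weights, which can make a model exponentially smaller than its monotonic structured counterparts (Loconte et al. 2024).

Loconte and Vergari (2024) introduced *orthonormal* circuits, whose weight matrices are semi-unitary. They showed that structured-decomposable circuits can be put in this form and that it speeds up marginalization. They left learning from data as future work, and Loconte, Javaloy and Vergari (2026) studied it experimentally.

A learning guarantee faces three obstacles. First, a noisy parity is a squared circuit of width two, so a worst-case guarantee is unlikely (Kearns et al. 1994). Second, moment methods usually read a layer off a few nearby variables, but the upper layers of a deep circuit have no nearby variables. Third, one can use the learned lower layers to expose the upper ones, but then the error bound is multiplied by a condition number at every level. Even on a known balanced tree, this gives only a quasi-polynomial bound. So, *can deep squared circuits be learned from samples in polynomial time?* We show that they can in the smoothed sense of Spielman and Teng (2004), even if the architecture is unknown.

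**Contributions.** Our main result is a polynomial-time proper learner for smoothed orthonormal circuits on arbitrary unknown trees (Theorem 1). We first show that deep layers can be hidden from all low-order marginals, yet stay visible in the full distribution with a margin that does not decay with depth (Section 3). We then turn this into an algorithm that finds the tree by a rank test (Section 4). Finally, we show that the squared form of a layer lets the learner cancel the errors it inherits from the layers below (Section 5).

## 2 Circuits and Smoothed Squared Circuits

Let $X$ be a set of $n\ge3$ variables, each with domain $[q]$. A *vtree* is a tree with leaves $X$ whose inner nodes have degree three.

**Definition 1 (Orthonormal circuit).** A circuit of width $K$ consists of a vtree rooted at an inner node, and one layer per node:

- a leaf computes a function $[q]\to\mathbb C^K$, stored as a $K\times q$ matrix;
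- a non-root inner node with inputs $\ell_1,\ell_2$ computes $W(\ell_1\otimes\ell_2)$, where $W\in\mathbb C^{K\times K^2}$;
- the root computes $c=W(\ell_1\otimes\ell_2\otimes\ell_3)$, where $W\in\mathbb C^{1\times K^3}$.

The circuit is *orthonormal* if all these matrices have orthonormal rows.

For $q\ge K$, this covers, up to scale, all matrix-product states and binary tree tensor networks of bond dimension at most $K$. One merges a binary output layer into a child, pads narrower layers, and applies the QR procedure of Loconte and Vergari (2024).

**Definition 2 (Smoothing).** The *$\sigma$-smoothing* of an orthonormal circuit adds an independent complex Gaussian $\mathcal{CN}(0,\sigma^2)$ to every weight. The resulting circuit $c$ encodes $p=Z^{-1}|c|^2$.

For a failure probability $\delta$, let $\sigma_0=(8n)^{-1}\big(Kq\ln(20nKq/\delta)\big)^{-1/2}$. We consider noise $\sigma\le\sigma_0$, which moves the distribution by only $O(\sigma/\sigma_0)$ in total variation (TV) with probability $1-\delta$.

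**Theorem 1.** *Let $K\ge3$, $q\ge K^4$, $\varepsilon,\delta\in(0,\frac12)$ and $0<\sigma\le\sigma_0$. Let $p$ be encoded by the $\sigma$-smoothing of any orthonormal circuit of width $K$ on any vtree. There is an algorithm that receives only $n,q,K,\sigma,\varepsilon,\delta$ and i.i.d. samples from $p$, and uses $\mathrm{poly}(n,q,1/\sigma,1/\varepsilon,1/\delta)$ samples and time. With probability at least $1-\delta$ over the noise and the samples, it returns the unrooted vtree and an orthonormal circuit $\hat c$ of width $K$ on it such that $\mathrm{TV}(|\hat c|^2,p)\le\varepsilon$.*

The degree of the polynomial depends on neither the width nor the tree. Time counts arithmetic operations and standard matrix factorizations. A variable may be a block of $\lceil4\log_2K\rceil$ bits; for example, an RGB pixel allows $K=64$.

**Clades.** Cutting an edge of the vtree splits $X$ into two *clades* $S$ and $S^c$. Contracting the weights on each side gives functions $f_S,f_{S^c}$ with values in $\mathbb C^K$, and $c=f_S^\top f_{S^c}$. A clade with several variables is the union of two child clades $A,B$, and $f_S=W(f_A\otimes f_B)$ for a reshaping $W$ of one layer. We write $\Gamma_S=\sum_xf_S(x)f_S(x)^\dagger$. The norm of such a function is the operator norm of its $K\times q^{|S|}$ matrix.

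**Notation.** Let $\Lambda=nq/(\sigma\delta)$. We write $a\lesssim b$ or $a=O_\Lambda(b)$ if $|a|\le\Lambda^Cb$ for an absolute constant $C$. Let $s_r$ be the $r$-th largest singular value. A matrix of norm $\lesssim1$, or the family of its columns, has *robust rank $r$* if $s_r\gtrsim1$. *Robustly independent* and *robustly spanning* are defined accordingly. A map is *well conditioned* if it and its inverse have norm $\lesssim1$.

Propositions 2–4 and Lemma A.4 below hold simultaneously with probability at least $1-\delta/2$ over the noise. We call this the *good event*.

## 3 Deep Layers Stay Visible

We first show that smoothing does not make the problem local.

**Proposition 1.** *Let $n=3\cdot4^k$ be large and $\sigma\le\sigma_0/n$. There are two orthonormal circuits whose smoothings by the same noise satisfy the following with probability at least $1-\delta$. Their distributions are at TV distance $1-O(1/n)$, while their marginals on any $(n/3)^{1/8}$ variables are at distance $n^{-\Omega(\log n)}$.*

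Appendix B.1 gives the proof. Hence no learner can succeed using only such marginals, known to inverse-polynomial accuracy. Nevertheless, the information is present in the samples.

**Proposition 2.** *On the good event, $Z\in[\frac12,2]$, and for every clade $S$:*

1. *$\Gamma_S$ is well conditioned;*
2. *$\sum_x|f_S(x)^\dagger Hf_S(x)|\gtrsim\|H\|$ for every Hermitian $H$.*

Given the variables outside $S$, the distribution on $S$ has the form $f_S^\dagger\rho f_S$. Part 2 says that it determines $\rho$ stably. The idea of the proof (Appendix B.2) is that each child is nearly orthonormal after a change of basis, so its outputs contain a basis of $\mathbb C^K$. A single noisy layer turns two bases into $K^2$ generic vectors, which determine a Hermitian matrix. This does not use part 2 for the children, so the margin does not decay.

The next result lets us recognize clades. For disjoint clades $A,B$, summing out the other variables gives

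$$p(x_A,x_B)=(f_A\otimes f_B)^\dagger\,\tau\,(f_A\otimes f_B),\qquad\tau\succeq0 .$$

Let $\tau^{\mathrm{pt}}$ be the transpose of $\tau$ on the second factor.

**Proposition 3.** *On the good event:*

1. *if $A\cup B$ is a clade (resp. equals $X$), then $\tau$ has rank and robust rank $K$ (resp. $1$);*
2. *otherwise $\tau$ has robust rank $K+1$;*
3. *in all cases $\tau^{\mathrm{pt}}$ has robust rank $K+1$.*

Appendix B.3 gives the proof. Part 3 is needed because we learn each $f_S$ only up to complex conjugation.

## 4 A Polynomial-Time Learner

A *version* of $f_S$ is a function $g(x)=\theta(x)Mf_S(x)$, or the conjugate of one, with $|\theta(x)|=1$ and $M$ invertible. The *response* of a function $\varphi$ to $g$ is the linear map

$$\Phi(\rho)=\sum_x\varphi(x)\;g(x)^\dagger\rho\,g(x).$$

**Definition 3 (Record).** A *record* for $S$ consists of an orthonormal circuit $\hat f_S$ with $K$ outputs and a function $\varphi_S$ from $[q]^S$ to Hermitian $K\times K$ matrices. It is *$(e,\eta)$-accurate* if there is a version $g_S$ with $\|\hat f_S-g_S\|\le e$ and $\|\Phi_S-\mathrm{id}\|\le\eta$, where $\Phi_S$ is the response of $\varphi_S$ to $g_S$.

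Thus averaging $\varphi_S$ measures $\rho$. Conjugating both parts of a record preserves its accuracy. A clade with a record is called *calibrated*.

We also use *raw features*. For a single variable, $\varphi_S^0(x)\in\mathbb R^q$ is the indicator vector of $x$. For a larger clade, it is $\hat f_S(x)\hat f_S(x)^\dagger/\|\hat f_S(x)\|^2$, or zero if $\hat f_S(x)=0$. The *instruments* $\psi_j$ of $S$ are all products of at most 14 real coordinates of raw features, taken from single variables and calibrated clades disjoint from $S$. There are $\lesssim1$ instruments, each bounded by one.

The algorithm has a threshold $\gamma=\Lambda^{-C}$ and a much smaller accuracy parameter $\eta$. It estimates every expectation to within $\eta^2$ from fresh samples.

> **Algorithm 1.** Repeat $n$ times:
>
> 1. **Merge.** For each pair of disjoint calibrated clades $A,B$ whose union has not been created:
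>    - Estimate $t=\mathbb E[\varphi_A\otimes\varphi_B]$.
>    - If $s_{K+1}(\hat t)>\gamma$, retry with a conjugated copy of the record of $B$. If this also fails, skip the pair.
>    - Let $\hat V$ hold the top $K$ eigenvectors of $\hat t$, or the top one if $A\cup B=X$. Create $A\cup B$ with $\hat f_{A\cup B}=\hat V^\dagger(\hat f_A\otimes\hat f_B)$.
> 2. **Calibrate.** For each uncalibrated single variable or created set $S\ne X$:
>    - Estimate the matrix with columns $m_j=\mathbb E[\psi_j\varphi^0_S]$.
>    - If its $K^2$-th singular value is at least $\gamma$, build a record by Lemma 2 or Theorem 2.
>
> Return $\hat c=\hat f_X$ and the tree on which it was built.

The following statements assume the good event and correct estimates. They also assume that all existing records are $(e_S,\eta)$-accurate, with $e_S$ and $\eta$ below a fixed inverse power of $\Lambda$. Appendix B.4 proves them.

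**Lemma 1 (Merging).** *A pair is accepted if and only if $S=A\cup B$ is a clade or equals $X$. In that case there is $V=\hat V+O_\Lambda(\eta)$ such that $g=V^\dagger(g_A\otimes g_B)$ is a version of $f_S$ (or of $c$), and*

$$1+\|\hat f_S-g\|\le(1+e_A)(1+e_B)(1+O_\Lambda(\eta)).$$

**Lemma 2 (Input layers).** *If a single variable passes the calibration test, one can compute for it an $(O_\Lambda(\eta^2),O_\Lambda(\eta^2))$-accurate record with $\sup\|\varphi_S\|\lesssim1$.*

**Lemma 3 (Progress).** *Every clade is calibrated within $n-1$ rounds.*

## 5 Do Errors Grow with Depth?

Measurements of accuracy $\eta$ reveal the next layer only to accuracy $\Lambda^C\eta$. Iterating this bound would lose a factor $\Lambda^C$ per level. We avoid the loss by using the fact that a noisy layer has no approximate infinitesimal symmetry.

**Proposition 4.** *On the good event, every inner layer $W\in(\mathbb C^K)^{\otimes3}$, every $\lambda\in\mathbb C$ and all traceless $M_1,M_2,M_3$ satisfy*

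$$\big\|(\lambda+M_1\otimes I\otimes I+I\otimes M_2\otimes I+I\otimes I\otimes M_3)W\big\|\gtrsim|\lambda|+\sum_j\|M_j\|.$$

A squared layer has the form $W\otimes\overline W$. To first order, a measurement error on one of its three legs is the sum of a change of basis and a part that breaks this form. The change of basis can be absorbed into the version $g_S$. By Proposition 4, the remaining parts on different legs leave independent traces. We can therefore estimate the one on the output leg and subtract it.

**Theorem 2 (Calibration resets the error).** *Suppose $S=A\cup B$ was created from records that are $(e_A,\eta)$- and $(e_B,\eta)$-accurate, and passes the calibration test. Then one can compute an $(e_S,O_\Lambda(\eta^2))$-accurate record for $S$ with $\sup\|\varphi_S\|\lesssim1$ and*

$$1+e_S\le(1+e_A)(1+e_B)(1+O_\Lambda(\eta)).$$

For small $\eta$, the new measurement error is again below $\eta$, while the circuit errors essentially add. Appendix B.5 proves Proposition 4 and Theorem 2, and Appendix B.6 deduces Theorem 1.

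## 6 Related Work and Conclusion

We showed that smoothed orthonormal circuits can be learned properly from samples, together with their structure. To our knowledge, no guarantee polynomial in both $n$ and $K$ was previously available for deep Born machines, even on a known balanced tree.

Instruments come from spectral learning of latent variable models (Mossel and Roch 2006; Hsu, Kakade and Zhang 2012). Tang et al. (2022) estimate tree tensor networks with a variable at every node, and note that their technique does not easily extend to hidden nodes. Peng et al. (2023) treat hierarchical tensors. These guarantees depend on the conditioning of prescribed features, and the output is not a squared circuit.

Using learned subtrees to reach deeper ones goes back to phylogenetics (Mossel 2004; Daskalakis, Mossel and Roch 2011), where it requires mutation rates below a reconstruction threshold. Proposition 2 needs no analogous condition on the unperturbed weights. For random hierarchy models, the sample bound of Ren et al. (2026) is exponential in the depth.

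Quantum algorithms learn tensor network states (Cramer et al. 2010; Cedillo Vayson de Pradenne and Cotler 2026) and find their trees by rank tests (Cohen 2026). They choose measurements on copies of the state, whereas we see outcomes in one fixed basis. Our calibration is in the spirit of self-consistent tomography (Merkel et al. 2013). We also borrow leave-one-out bounds from smoothed tensor decomposition (Bhaskara et al. 2014), injectivity from matrix-product states (Pérez-García et al. 2007), and a normal-matrix argument for partial transposes (Horodecki et al. 2000).

Our polynomial has a large degree, and the samples must come from the model. Width two, alphabets smaller than $K^4$, and misspecified data remain open.

## A Gaussian Layers

Here *Gaussian* means circular complex Gaussian with mean $\lesssim1$ and well-conditioned covariance. *Whp* means with failure probability at most $\Lambda^{-C}$, for any prescribed $C$, at the cost of larger implied constants.

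We use $O(n^2q)$ such events. Each concerns the noise in a few layers, conditionally on the other layers and provided those satisfy the bounds already established. The *slices* of a $K\times K\times K$ layer are the $K$ matrices obtained by fixing one index.

**Lemma A.1.** *Let $P$ be a real homogeneous polynomial of bounded degree in the real and imaginary parts of a Gaussian $y$, with coefficient norm $\gtrsim1$. Then $|P(y)|\gtrsim1$ whp.*

*Proof.* Write $y=y_0+\sigma'z$, with $z$ standard and independent of $y_0$, and $\sigma'\gtrsim1$. Fix $y_0$. The top-degree part in $z$ is $P(\sigma'z)$, so the Hermite expansion gives $\mathbb EP^2\gtrsim1$. Carbery and Wright (2001) show that a degree-$d$ polynomial of standard Gaussians satisfies $\Pr[|P|\le t(\mathbb EP^2)^{1/2}]=O(dt^{1/d})$. The claim follows, whatever the mean. ∎

**Lemma A.2.** *Let $y_1,\dots,y_m\in\mathbb C^K$ be jointly Gaussian. The following hold whp.*

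1. *If $m\ge K$, the $y_j$ robustly span $\mathbb C^K$.*
2. *If $m\ge K^2$, the $y_jy_j^\dagger$ robustly span the Hermitian matrices.*
3. *If $m\ge K^4$, the $(y_jy_j^\dagger)^{\otimes2}$ robustly span the Hermitian operators on $\mathrm{Sym}^2\mathbb C^K$.*

*Proof.* Keep as many elements as the dimension of the space. For each $j$, condition on the other vectors and choose a unit functional vanishing on the other elements. By Lemma A.1, its value on the $j$-th element has modulus $\gtrsim1$. These functionals, divided by their values, are the rows of the inverse matrix. ∎

**Lemma A.3.** *Let $W$ be a smoothed layer. Let $D_z$ be linear maps indexed by a subset of a ball of radius $\lesssim1$ in $\mathbb C^d$, with Lipschitz constant $\lesssim1$ in $z$. Suppose that for some $m\ge2d$ the geometric mean of the top $m$ singular values of every $D_z$ is $\gtrsim1$. Then whp $\|D_zW\|\gtrsim1$ for all $z$.*

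*Proof.* For fixed $z$, projecting on the top $m$ singular directions gives $\Pr[\|D_zW\|\le2t]\le(t\Lambda^C)^{2m}$. Since $\|W\|\lesssim1$ whp, a lower bound $2t$ on a net of size $(\Lambda^C/t)^{2d}$ gives a lower bound $t$ everywhere. For $t\le\Lambda^{-C}$, the union bound is at most $(t\Lambda^{3C})^{2d}$. Take $t$ to be a small enough inverse power of $\Lambda$. ∎

**Lemma A.4.** *Let $P_i,N_j,Y_k$ be the slices of three consecutive inner layers. Whp the products $P_iN_jY_k$ robustly span $\mathbb C^{K\times K}$.*

*Proof.* **Case (i): $K<23$.** Sum $\mathrm{vec}(F)\mathrm{vec}(F)^\dagger$ over all products $F$ and take the determinant. This is one of finitely many homogeneous polynomials. It is nonzero when the $P_i$ are the cyclic shifts, $N_j=E_{jj}$ and $Y_k=I$, where $E_{ij}$ denote the matrix units. Lemma A.1 makes it $\gtrsim1$. In bounded dimension, this bounds the smallest singular value.

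**Case (ii): $K\ge23$.** We apply Lemma A.3 three times.

First, take $z=(v,Q)$, with $v$ a unit vector and $Q$ a $K\times7$ isometry, and let $D_zY=((I-QQ^\dagger)Y_kv)_k$. Here $d=8K$ and $m=K(K-7)\ge2d$. So $(Y_kv)_k$ has robust rank $8$ for every unit $v$. The same follows for $(Y_kH)_k$, for every unit matrix $H$.

Second, take unit matrices $H$ of rank at most two, parameterized by their factors, and $D_HN=(\mathrm{tr}\,N_jY_kH)_{jk}$. Here $d=4K$ and $m=8K$. Hence

$$\max_{j,k}|\mathrm{tr}\,N_jY_kH|\gtrsim\|H\|\quad\text{whenever }\mathrm{rank}\,H\le2.\tag{1}$$

Third, we show $\max|\mathrm{tr}\,P_iN_jY_kH|\gtrsim1$ for every unit $H$. Fix a sufficiently small $\theta\gtrsim1$. If $s_2(H)<\theta$, then $HP_1$ is within $O_\Lambda(\theta)$ of a rank-one matrix of norm $\gtrsim1$, since $P_1$ is well conditioned. So (1) applies.

If $s_2(H)\ge\theta$, let $R$ hold the top two right singular vectors of $H$. Applying (1) to $HRM$ for all $M\in\mathbb C^{2\times K}$ shows that the $N_jY_kHR$ robustly span $\mathbb C^{K\times2}$. So $(N_jY_kH)_{jk}$ has robust rank $2K$, and Lemma A.3 applies to $P$ with $d=K^2$ and $m=2K^2$. ∎

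## B Proofs

We begin with two facts. If $\hat W,\hat f_A,\hat f_B$ have norm one, expanding the product gives

$$1+\|W(f_A\otimes f_B)-\hat W(\hat f_A\otimes\hat f_B)\|\le(1+\|W-\hat W\|)(1+\|f_A-\hat f_A\|)(1+\|f_B-\hat f_B\|),\tag{2}$$

and likewise for three inputs.

Next, there are at most $2nKq$ weights. With probability $1-\delta/10$, every noise entry has squared modulus at most $\sigma^2\ln(20nKq/\delta)$. The norms of the noise matrices then sum to at most $\sigma/(4\sigma_0)$. Call a clade *rooted* if it is the side of its edge that does not contain the root. By (2), $c$ and every rooted $f_S$ move by at most

$$e^{\sigma/(4\sigma_0)}-1<0.29.\tag{3}$$

We also use the standard stability of inverses, and of singular subspaces across a gap $\gtrsim1$: a small perturbation $t$ moves them by $O_\Lambda(t)$.

### B.1 Proof of Proposition 1

We concatenate a four-site variant of the code of Shor (1995). Index the basis by $\mathbb Z_K$. A *block* is the isometry that applies $e_a\mapsto e_a\otimes e_a$, followed by $e_a\mapsto K^{-1/2}\sum_{i+j=a}e_i\otimes e_j$ on both factors. Its adjoint consists of two levels of orthonormal layers. For any input $\rho$, each of the four outputs has reduced matrix $\mathcal R(\rho)=\mathrm{tr}(\rho)I/K$.

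Attach to the root three complete trees with $k$ levels of blocks. Let the input layers be indicators of $K$ fixed values. The two circuits have root weights $e_0^{\otimes3}$ and $e_1^{\otimes3}$. Their supports are disjoint, so (3) gives the first claim.

After smoothing, replace each rooted $f_S$ by $\Gamma_S^{-1/2}f_S$. By (3), the non-root layers become orthonormal and stay within $O(1/n)$ of the originals. Fix a set $Y$ of variables. Let $\mathcal N_S$ send $\rho$ to the marginal of $f_S^\dagger\rho f_S$ on $Y\cap S$. This is a quantum channel. We use the diamond norm, which is one on channels and is submultiplicative under composition and tensor products (Watrous 2018).

Put $\mathcal D_S=\mathcal N_S(\mathrm{id}-\mathcal R)$ and $a_S=\|\mathcal D_S\|_\diamond\le2$. If $S$ is the top of a block $\mathcal V$ with four sub-clades, then

$$\mathcal D_S=\Big(\bigotimes_{j=1}^4(\mathcal N_j\mathcal R+\mathcal D_j)\Big)\mathcal V\,(\mathrm{id}-\mathcal R).$$

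The term without any $\mathcal D_j$ vanishes. A term with a single $\mathcal D_j$ has norm $O(a_j/n)$, because that output of the block is within $O(1/n)$ of $\mathcal R$. Hence $a_S=O(a_1/n+a_1a_2)$, where $a_1\ge a_2$ are the two largest values.

We claim that $a_S\le2n^{-t/2}$ for integer $t\ge0$ if $S$ has $h$ levels of blocks and $|Y\cap S|\le2^{(h-t)/2}$. This is clear if $t=0$ or $Y\cap S=\emptyset$, which covers $h=0$. Otherwise, all four sub-clades satisfy the hypothesis with $t-1$, and at least three satisfy it with $t+1$. Induction gives $a_S=O(n^{-(t+1)/2})$, which proves the claim for large $n$.

Take $h=k$ and $t=\lfloor k/2\rfloor$. If $|Y|\le2^{k/4}=(n/3)^{1/8}$, the three channels below the root are within $n^{-\Omega(\log n)}$ of channels that ignore their input. ∎

### B.2 Proof of Proposition 2

**Part 1.** By (3), $Z$ and the eigenvalues of every rooted $\Gamma_S$ lie in $[\frac12,2]$. Since $Z=\mathrm{tr}(\Gamma_S\Gamma_{S^c}^\top)$, every other clade has a Gram matrix with trace in $[\frac14,4]$.

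A non-rooted clade $S$ has a rooted child $A$. The Gram matrix of its other child has an eigenvalue at least $1/(4K)$, with a unit eigenvector $z$ independent of the layer $W$ joining the children. Thus

$$\Gamma_S\succeq\frac1{8K}\sum_iy_iy_i^\dagger,\qquad y_i=W(e_i\otimes z),$$

and Lemma A.2(1) applies. Since $\Gamma_S=W(\Gamma_A\otimes\Gamma_B)W^\dagger$, part 1 also shows that the layer $W$ of every non-leaf clade has a right inverse of norm $\lesssim1$.

**Part 2.** For a single variable this is Lemma A.2(2). Otherwise let $S=A\cup B$.

Draw $x$ with probability proportional to $\|f_A(x)\|^2$ and set $u=f_A(x)/\|f_A(x)\|$. Then $\mathbb E\,uu^\dagger=\Gamma_A/\mathrm{tr}\,\Gamma_A$ is well conditioned. By Chebyshev's inequality, some number $N\lesssim1$ of independent draws $u_i$ robustly span $\mathbb C^K$ with probability $0.9$. Choose $K$ of them with largest absolute determinant. By Cramer's rule, the others are combinations of these with coefficients of modulus at most one, so the chosen vectors are robustly independent. Do the same for $B$, obtaining $v_j$.

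For any such pair of bases, the $K^2$ vectors $y_{ij}=W(u_i\otimes v_j)$ are jointly Gaussian. By Lemma A.2(2), whp over $W$,

$$\sum_{i,j\le N}|y_{ij}^\dagger Hy_{ij}|\gtrsim\|H\|\quad\text{for all Hermitian }H.\tag{4}$$

The draws are independent of $W$. By Markov's inequality, whp $W$ is such that (4) holds with probability at least $\frac12$ over the draws. The expectation of the left side over the draws is $N^2\sum_x|f_S^\dagger Hf_S|/(\mathrm{tr}\,\Gamma_A\,\mathrm{tr}\,\Gamma_B)$, and the claim follows. ∎

### B.3 Proof of Proposition 3

We have $\|\tau\|\lesssim1$ because $\mathrm{tr}[\tau(\Gamma_A\otimes\Gamma_B)]=1$. Write $\tau$ in $K\times K$ blocks $\tau_{ij}$ indexed by the leg of $B$, so that $\tau^{\mathrm{pt}}_{ij}=\tau_{ji}$. If $\tau_{11}$ is well conditioned, either matrix has robust rank $K+1$ exactly when its Schur complement with respect to this block has norm $\gtrsim1$.

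**Case (i): $A\cup B=X$.** Here $Z\tau=\mathrm{vec}(I)\mathrm{vec}(I)^\dagger$, and $Z\tau^{\mathrm{pt}}$ is the swap matrix, which is unitary.

**Case (ii): $S=A\cup B$ is a clade.** Here $Z\tau=W^\dagger\rho W$ with $\rho=\overline{\Gamma_{S^c}}$, which gives part 1.

The blocks of $Z\tau$ are $Y_i^\dagger Y_j$, where the $Y_i$ are the slices of $\rho^{1/2}W$. The matrix $Y_1$ is well conditioned, and $C=Y_2Y_1^{-1}$ is Gaussian given $Y_1$ and $\rho$. After congruence by $Y_1^{-1}$, one diagonal block of the Schur complement of $Z\tau^{\mathrm{pt}}$ is $C^\dagger C-CC^\dagger$. Its first entry has modulus $\gtrsim1$ by Lemma A.1.

**Case (iii): the remaining pairs.** The edges of $A$ and $B$ attach to distinct inner nodes. Let $Y_i$ and $Y'_j$ be the slices of these nodes along their edges off the path from $A$ to $B$. The part of the network strictly between them computes a matrix $M(y)$, which is $I$ if they are adjacent.

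The matrix $\Omega=\sum_y\mathrm{vec}\,M(y)\,\mathrm{vec}\,M(y)^\dagger$ has norm $\gtrsim1$, since $Z\lesssim\|\Omega\|$. Let $M$ be a top unit eigenvector, viewed as a matrix. It is independent of both nodes. The two side clades have well-conditioned Gram matrices, so

$$\overline\tau\succeq\Lambda^{-C}\sum_{i,j}\mathrm{vec}(Y_iMY'_j)\,\mathrm{vec}(Y_iMY'_j)^\dagger .\tag{5}$$

Whp $z=MY_1'e_1$ has norm $\gtrsim1$ and the $Y_iz$ are robustly independent. Therefore $\tau_{11}$ is well conditioned, and the $K$ matrices $Y_iMY'_1$ are robustly independent. Let $\Pi$ project away from their span.

The $2K$ matrices $Y_iz\,e_l^\top$ with $i\le2$ are robustly independent, so one of them has projection $\gtrsim1$. It equals $Y_iMY'$ for $Y'=Y_1'e_1e_l^\top$. For this $i$, the linear map $Y'\mapsto\Pi(Y_iMY')$ has norm $\gtrsim1$ and is independent of $Y_2'$. By Lemma A.1, its value at $Y_2'$ has norm $\gtrsim1$. Together with (5), this proves part 2.

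Finally, normalize $\tau_{11}=I$ by a congruence on the leg of $A$. The Schur complements of $\tau$ and $\tau^{\mathrm{pt}}$ have diagonal blocks $\tau_{jj}-\tau_{j1}\tau_{1j}$ and $\tau_{jj}-\tau_{1j}\tau_{j1}$, so their traces agree. The first is positive semidefinite with norm $\gtrsim1$. Hence the second has norm $\gtrsim1$. ∎

### B.4 Merging, Input Layers and Progress

If a version is within $\frac12$ of an orthonormal function, its matrix $M$ is well conditioned by Proposition 2(1). So Propositions 2–4 also hold in the bases of these versions, with uniform constants.

**Proof of Lemma 1.** Write $p(x_A,x_B)=(g_A\otimes g_B)^\dagger\tau'(g_A\otimes g_B)$. Then $t=(\Phi_A\otimes\Phi_B)(\tau')$, so $\hat t=\tau'+O_\Lambda(\eta)$.

Up to conjugation and a well-conditioned congruence, $\tau'$ is $\tau$ if both or neither of $g_A,g_B$ are conjugated. Otherwise it is $\tau^{\mathrm{pt}}$. Choose $\gamma$ below half the lower bounds from Proposition 3. The test then accepts exactly the stated pairs, with matching conjugations.

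Let $V$ be the projection of $\hat V$ on the range of $\tau'$. The spectral gap gives $V=\hat V+O_\Lambda(\eta)$. This range is the range of the adjoint of the layer of $S$, written in the bases $g_A,g_B$. Thus $g$ is a version, and (2) gives the bound. ∎

**Proof of Lemma 2.** Write $f=f_S$. Each $m_j$ lies in the image of $H\mapsto(f(x)^\dagger Hf(x))_x$, a map of robust rank $K^2$. Since the test passed, the top $K^2$ left singular vectors approximate an orthonormal basis of this image. The rows of that basis are

$$b(x)=\Psi(f(x)f(x)^\dagger)$$

for an unknown well-conditioned $\Psi$, which we extend complex-linearly. We know each $b(x)$ to within $O_\Lambda(\eta^2)$.

Whp all $\|f(x)\|\gtrsim1$, the vectors $f(1),\dots,f(K)$ are robustly independent, and all coordinates of $f(K+1)$ in this basis have modulus $\gtrsim1$. We include these facts and Lemma A.2(3) in the good event. After a well-conditioned change of basis, $f(i)$ is a multiple of $e_i$ for $i\le K$, and $f(K+1)=(1,\dots,1)^\top$.

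Let $\Pi$ project away from the span of the $b(x)^{\otimes2}$, and set $\beta(y,z)=\Pi(y\otimes z+z\otimes y)$. By Lemma A.2(3), this span is robustly the image under $\Psi\otimes\Psi$ of all operators on $\mathrm{Sym}^2\mathbb C^K$. So we know $\beta$ to within $O_\Lambda(\eta^2)$.

The operator $H\otimes H'+H'\otimes H$ preserves the symmetric and antisymmetric subspaces. Hence $\|\beta(\Psi H,\Psi H')\|$ is, up to factors $\Lambda^{\pm C}$, the norm of its antisymmetric block. For $H'=E_{ij}$, that norm is the Frobenius norm of $H$ with row $i$ and column $j$ deleted.

Thus the line through $\Psi E_{ij}$ gives a linear map with nonzero singular values $\gtrsim1$. Its kernel $\mathcal K_{ij}$ is the image of the matrices supported on row $i$ together with column $j$. We recover all these lines in four steps.

1. The line of $\Psi E_{ii}$ is spanned by $b(i)$.
2. The plane $\mathcal K_{11}\cap\mathcal K_{22}$ consists of the vectors $y=\Psi(\alpha E_{12}+\alpha'E_{21})$. On it, $\beta(y,y)$ is $\alpha\alpha'$ times a fixed vector of norm $\gtrsim1$. The two zero lines are separated by $\gtrsim1$, and we find them by solving a quadratic. We label them $12$ and $21$ arbitrarily. The other labeling composes $\Psi$ with transposition, which replaces $f$ by $\overline f$.
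3. For $j\ge3$, the line $1j$ is $\mathcal K_{12}\cap\mathcal K_{11}\cap\mathcal K_{jj}$, and the line $j1$ is $\mathcal K_{21}\cap\mathcal K_{11}\cap\mathcal K_{jj}$.
4. For distinct $i,j\ge2$, the line $ij$ is $\mathcal K_{i1}\cap\mathcal K_{1j}\cap\mathcal K_{ii}$.

Each intersection is the kernel of stacked maps, with a gap $\gtrsim1$ by the norm formula above. So all lines are accurate to $O_\Lambda(\eta^2)$. The identity $b(K+1)=\sum_{ij}\Psi E_{ij}$ fixes their scales and gives $\Psi$.

The top eigenpair of the Hermitian part of $\Psi^{-1}b(x)$ now gives $f(x)$ up to a phase. Orthonormalizing gives $\hat f_S$ within $O_\Lambda(\eta^2)$ of a version. Finally, let $\mathcal G$ be the response of $\hat f_S\hat f_S^\dagger$ to $\hat f_S$, which is well conditioned by Lemma A.2(2). Take $\varphi_S=\mathcal G^{-1}(\hat f_S\hat f_S^\dagger)$. ∎

**Raw features have well-conditioned responses.** We need this fact twice below. For a single variable it is Lemma A.2(2). For a larger clade, the response $\mathcal F$ of $gg^\dagger/\|g\|^2$ to $g$ satisfies

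$$\langle H,\mathcal FH\rangle=\sum_x\frac{(g^\dagger Hg)^2}{\|g\|^2}\ge\frac{(\sum_x|g^\dagger Hg|)^2}{\sum_x\|g\|^2}\gtrsim\|H\|^2$$

by Proposition 2(2). At each $x$, the raw feature differs from $gg^\dagger/\|g\|^2$ by at most $4\|\hat f_S(x)-g(x)\|/\|g(x)\|$. By Cauchy–Schwarz, its response $\Phi^0$ is within $O(K\|\hat f_S-g\|)$ of $\mathcal F$. Hence $\Phi^0$ is well conditioned.

**Proof of Lemma 3.** Call a family of functions $\psi$ *informative* for a clade $R$ if the matrices $\sum_y\psi(y)f_R(y)f_R(y)^\dagger$ robustly span $\mathbb C^{K\times K}$. By the preceding paragraph, the coordinates of a raw feature are informative. Products of informative families for two children are informative for their union, since its layer has a bounded right inverse.

If the instruments of $S$ are informative for $S^c$, then $m_j=\Phi^0(\rho_j)$ for a robustly spanning family $\rho_j$. So $S$ passes the test when $\gamma$ is a small enough inverse power of $\Lambda$.

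Fix a leaf $r$, and give each clade avoiding $r$ the depth of its edge from $r$, between $1$ and $n-1$. Let $S$ have depth $d$, and suppose all deeper clades are calibrated. By Lemma 1, $S$ is a single variable or has been created after the next merge step. Follow the path from $S$ toward $r$.

Suppose first that the path has at least three inner nodes. Let $R_1,R_2,R_3$ be the side clades at the first three, and let $R_4$ be the remainder. Then

$$f_{S^c}=\sum_{i,j,k}(f_{R_1})_i(f_{R_2})_j(f_{R_3})_k\;P_iN_jY_k\,f_{R_4}.$$

The side clades have depths $d,d-1,d-2$. They split into at most $2$, $4$ and $8$ pieces, each a single variable or a calibrated clade of depth $d+1$. So the instruments contain all products of three informative families, one for each side clade.

Combinations of instruments with coefficients $\lesssim1$ therefore produce $F\Gamma_{R_4}F'^\dagger$ for any two products $F,F'$ of slices. By Lemma A.4, they produce $H\Gamma_{R_4}\Gamma_{R_4}^{-1}=H$ for any unit $H$. Thus the instruments are informative.

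If the path is shorter, $S^c$ is the union of $\{r\}$ and at most two side clades, and the product rule alone suffices. In both cases $S$ is calibrated by the end of that round. Induction on decreasing depth finishes the proof, since every clade avoids some leaf. ∎

### B.5 Do Errors Grow with Depth?

**Proof of Proposition 4.** Let $D$ be the operator in the statement. Its four summands are orthogonal in the Frobenius inner product, so it suffices to show $\|DW\|\gtrsim\|D\|$.

**Case (i): $K\le60$.** As in Lemma A.4, it suffices to find one $W$ for which $(\lambda,M_1,M_2,M_3)\mapsto DW$ is injective. Take $W=U+tN$, where $U=\sum_ie_i^{\otimes3}$ and $N$ is the indicator of the triples of distinct indices. Divide the coordinates at these triples by $t$ and let $t\to0$.

A kernel element of the limiting map satisfies $DU=0$. So $M_1,M_2,M_3$ are diagonal, and their entries satisfy $\lambda+a_i+b_i+c_i=0$. They also satisfy $\lambda+a_i+b_j+c_k=0$ for distinct $i,j,k$. Since $K\ge3$, exchanging $j$ and $k$ shows that $b-c$ is constant, and hence zero by tracelessness. Likewise $a=b$. Then $a=0$ and $\lambda=0$. So the limit is injective, and so is the map for small $t\neq0$.

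**Case (ii): $K\ge61$.** Absorb $\lambda$ into $M_1$, and put $d_r(M)=\min_\alpha s_r(M-\alpha I)$. We claim:

$$\text{if some }d_r(M_j)\ge\theta,\text{ the top }rK^2\text{ singular values of }D\text{ have geometric mean at least }\theta.\tag{6}$$

Indeed, unitarily triangularize the other two matrices. Then $D$ is block triangular, with $K^2$ diagonal blocks of the form $M_j+\alpha I$. Compress each block to its top $r$ left and right singular directions. The resulting compression of $D$ is block triangular, with absolute determinant at least $\theta^{rK^2}$. This proves (6).

First consider operators with $\|D\|\ge\frac12$ in which each $M_j$ has norm $\lesssim1$ and is a scalar plus a matrix of rank at most five. They have $d=3(10K+1)$ parameters. If all $d_1(M_j)\le\frac1{24}$, then $D$ is within $\frac18$ of a scalar, and $\|DW\|\ge\|W\|/4\gtrsim1$. Otherwise (6) and Lemma A.3 apply with $m=K^2\ge2d$. So all these operators satisfy $\|DW\|\ge\gamma_1$ for some $\gamma_1\gtrsim1$.

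Now let $\|D\|=1$, and fix $\theta\gtrsim1$ with $3\theta\le\frac12$ and $3\theta\|W\|\le\gamma_1/2$. If all $d_6(M_j)<\theta$, then $D$ is within $3\theta$ of an operator of the previous kind, so $\|DW\|\ge\gamma_1/2$. Otherwise (6) and Lemma A.3 apply with $d=3K^2$ and $m=6K^2$. ∎

**Proof of Theorem 2.** Take $V$ and $g$ from Lemma 1, and use the records of $A,B$ with the conjugations chosen at the merge. Write $\mathcal V(\rho)=V\rho V^\dagger$.

**Step 1: exact moment equations.** For each instrument there is a Hermitian $\rho_j$ with $\sum_y\psi_j(y)p(x,y)=g(x)^\dagger\rho_jg(x)$. Hence

$$m_j=\Phi^0(\rho_j),\qquad t_j:=\mathbb E[\psi_j\,\varphi_A\otimes\varphi_B]=(\Phi_A\otimes\Phi_B)\mathcal V(\rho_j).$$

These equations are exact, whatever the errors in the records. They give $t_j=Tm_j$, where $T=(\Phi_A\otimes\Phi_B)\mathcal V(\Phi^0)^{-1}$. Since the test passed, least squares yields $\hat T=T+O_\Lambda(\eta^2)$.

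**Step 2: a first correction.** Compute $\mathcal B(H)=\hat V^\dagger\hat T(H)\hat V$. Then $\mathcal B=(\Phi^0)^{-1}+O_\Lambda(\eta)$. So $\varphi^1=\mathcal B\varphi^0_S$ has response $\Phi^1=\mathcal B\Phi^0=\mathrm{id}+O_\Lambda(\eta)$. Write

$$\Phi_A=\mathrm{id}+\Delta_1,\qquad\Phi_B=\mathrm{id}+\Delta_2,\qquad(\Phi^1)^{-1}=\mathrm{id}+\Delta_3 .$$

All $\Delta_j$ are $O_\Lambda(\eta)$. The known map $\hat T\mathcal B^{-1}$ therefore equals

$$\mathcal V+(\Delta_1\otimes\mathrm{id})\mathcal V+(\mathrm{id}\otimes\Delta_2)\mathcal V+\mathcal V\Delta_3+O_\Lambda(\eta^2).\tag{7}$$

**Step 3: isolating the error on the output leg.** Let $G_0=I$, and let $G_\alpha$ for $\alpha\ge1$ be an orthonormal basis of the traceless matrices. Each $\Delta_j$ can be written uniquely as $H\mapsto\sum_{\alpha,\beta}\chi^j_{\alpha\beta}G_\alpha HG_\beta^\dagger$, with $\chi^j$ Hermitian and $O_\Lambda(\eta)$.

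Let $v$, $v_{1\alpha}$, $v_{2\alpha}$ and $v_{3\alpha}$ be the vectorizations of $V$, $(G_\alpha\otimes I)V$, $(I\otimes G_\alpha)V$ and $VG_\alpha$. In particular, $v_{j0}=v$. Rearranging the entries of (7) gives its Choi matrix

$$J=vv^\dagger+\sum_{j=1}^3\sum_{\alpha,\beta}\chi^j_{\alpha\beta}\,v_{j\alpha}v_{j\beta}^\dagger+O_\Lambda(\eta^2).$$

The tensor $V$ is the true layer up to conjugation and well-conditioned changes of basis on its legs. By Proposition 4, $v$ and the $v_{j\alpha}$ with $\alpha\ge1$ are robustly independent. So is the corresponding family built from $\hat V$. Compute its dual family, and let $w_\alpha$ be the vector dual to $\hat v_{3\alpha}$.

Then $w_\alpha^\dagger v_{3\alpha}=1+O_\Lambda(\eta)$. The inner product of $w_\alpha$ with every other vector of the true family, including $v$, is $O_\Lambda(\eta)$. Consequently

$$w_\alpha^\dagger Jw_\beta=\chi^3_{\alpha\beta}+O_\Lambda(\eta^2)\qquad(\alpha,\beta\ge1).$$

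**Step 4: removing it.** Define

$$\hat\Delta(H)=\sum_{\alpha,\beta\ge1}(w_\alpha^\dagger Jw_\beta)\,G_\alpha HG_\beta^\dagger,\qquad\varphi_S=(\mathrm{id}+\hat\Delta)\varphi^1 .$$

The terms of $\Delta_3$ with $\alpha=0$ or $\beta=0$ sum to a map $H\mapsto MH+HM^\dagger$ with $M=O_\Lambda(\eta)$. The response of $\varphi_S$ to $g$ is therefore

$$(\mathrm{id}+\hat\Delta)(\mathrm{id}+\Delta_3)^{-1}:\quad H\mapsto H-MH-HM^\dagger+O_\Lambda(\eta^2\|H\|).$$

Set $g_S=(I+M)^\dagger g$. This is another version, and the algorithm need not know it. The response to $g_S$ at $\rho$ equals the response to $g$ at $(I+M)\rho(I+M)^\dagger$, so it is $\mathrm{id}+O_\Lambda(\eta^2)$.

Passing from $g$ to $g_S$ multiplies $1+\|\hat f_S-g\|$ by at most $1+\|M\|$. With Lemma 1, this gives the bound on $e_S$. Finally, $\sup\|\varphi_S\|\le\|(\mathrm{id}+\hat\Delta)\mathcal B\|\lesssim1$. ∎

### B.6 Proof of Theorem 1

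Work on the good event and assume that all estimates are correct. The threshold $\gamma$ and the constants in Lemmas 1–3 and Theorem 2 come from a bounded number of uses of the bounds in that event. They require only that $\eta$ and the circuit errors are at most $\Lambda^{-C_1}$, for an absolute $C_1$. They do not depend on how the input records were obtained.

Let $\Lambda^{C_2}$ bound all the implied factors. Choose

$$\eta=\varepsilon\Lambda^{-C_1-C_2}/(16n),\qquad\zeta=\Lambda^{C_2}\eta .$$

Then $\Lambda^{C_2}\eta^2\le\eta$. By induction over the execution, every created set is a clade or $X$, and every record is $(e_S,\eta)$-accurate with

$$e_S\le(1+\zeta)^{2|S|-1}-1\le4n\zeta\le\varepsilon\Lambda^{-C_1}/4 .$$

Lemma 2 gives the base case, and Lemma 1 and Theorem 2 give the step. In particular, the smallness assumption holds throughout.

By Lemma 3, all clades are calibrated within $n-1$ rounds, so $X$ is created by round $n$. Every accepted merge joins the two children of a clade or two complementary clades. Hence $\hat c$ is built on the true vtree. All its layers are orthonormal and have width $K$. Merging its binary output layer into a non-leaf child puts it in the form of Definition 1.

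Lemma 1 gives a function $g$ with $|g|^2$ proportional to $p$ and $\|\hat c-g\|\le4n\zeta$. Since $\|\hat c\|=1$, Cauchy–Schwarz yields

$$\mathrm{TV}(|\hat c|^2,p)\le\big\|\hat c-g/\|g\|\big\|\le8n\zeta\le\varepsilon .$$

It remains to count resources. The algorithm estimates $\lesssim1$ expectations of functions bounded by $\lesssim1$. Each function is evaluated by running a bounded number of learned circuits and applying stored linear maps. With fresh samples, Hoeffding's inequality shows that $O_\Lambda(\eta^{-4})$ samples make all estimates correct with probability at least $1-\delta/2$. All remaining work is linear algebra in dimension $\lesssim1$. The total time and sample size are $\Lambda^{O(1)}\varepsilon^{-4}$. ∎
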